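# Optimal Private Linkage through Exact Sample Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-matched sample synthesis replaces each record by a draw from a generative model while keeping the link between the two. We determine how strong this link can be when the release must be differentially private, must be exactly an iid sample from the generator, and must be made without knowing the data distribution. The benchmark is an oracle that knows this distribution. Under $(\varepsilon,\delta)$-privacy, a polynomial-time mechanism attains the oracle value with error $n^{-1/4}$, up to logarithmic factors. The bound holds for every data type, dimension, generator and bounded measure of linkage, and it needs no holdout sample. A lower bound shows that the exponent $1/4$ is sharp. Under pure privacy, the worst-case error does not tend to zero. Nevertheless, optimal matching within small random blocks is purely private and achieves a universal fraction of the oracle's gain. As applications, we obtain the optimal private rank error $e^{-2\varepsilon/(d+2)}$ in dimension $d$ and finite-sample valid Monte Carlo tests for linked data.

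## I. Introduction

A synthetic data set is most useful when it has three properties. Its sampling distribution is known exactly, which makes Monte Carlo inference valid. Each synthetic record resembles the individual it replaces, which permits personalization and data integration. Finally, its release protects those individuals. This paper determines the extent to which the three are compatible.

Liu, Shen and Shen [1] pursued them through Perturbation-Assisted Sample Synthesis (PASS). It draws a random sample, attaches it to the records by matching multivariate ranks, and then adds noise. They show that the output is iid and approximately retains the ranks. Privacy is a stated purpose of the noise, but it is not proved. Proposition 1 below shows that it fails for their matching rule, because one record can move the ranks of many others. Bi and Shen [2] obtain a private, linked and exact release when the data distribution is known. When it is unknown, they use a holdout sample that lies outside the differential privacy guarantee, and exactness holds only in the limit. Neither paper identifies the best attainable linkage.

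Other work addresses parts of the problem. Private sampling [3], [4], [5] produces accurate draws but discards the link. Private estimation of smooth transport maps [6] has rates that depend on the dimension. Private matching [7], [8] uses joint privacy, in which each participant sees only their own item, and it relies on many copies of each item. In our problem the whole assignment is published, and every item is used once.

Our contributions are as follows.

1. **The Optimal Linkage.** A linear program gives the best linkage available to a private mechanism that knows the data distribution. One mechanism attains it for all distributions at a dimension-free rate (Theorem 1).
2. **The Minimax Rate.** The cost of not knowing the distribution is $n^{-1/4}$, up to logarithmic factors (Theorems 1 and 2).
3. **Pure Privacy.** With $\delta=0$, this cost stays bounded away from zero. A constant fraction of the oracle's gain is always attainable, even for unbounded utilities (Theorem 3).
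4. **Rank Preservation.** We find the optimal dependence of the multivariate rank error on $\varepsilon$ (Corollary 1).

Section II defines the problem and the mechanisms. Section III states the guarantees, and Section IV applies them. All proofs are in the supplementary materials.

## II. Private Sample Synthesis

### A. Setting

The records $Z_1,\dots,Z_n$ are iid from an unknown law $P$ on $\mathcal Z$. A public generator has law $Q$ on $\mathcal V$, and need not be accurate. Both spaces are standard Borel. A mechanism $M$ releases a labelled sample $(V_1,\dots,V_n)$, in which $V_i$ replaces $Z_i$. Throughout, $B=e^\varepsilon$.

**Exactness.** We call $M$ *exact* if $V_1,\dots,V_n$ are iid from $Q$, whatever $P$ is.

**Privacy.** We call $M$ *$(\varepsilon,\delta)$-private* if
$$\Pr(M(z)\in E)\le B\Pr(M(z')\in E)+\delta$$
for every event $E$ and all data sets $z,z'$ that differ in one record [9].

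**Linkage.** Given a measurable utility $u:\mathcal Z\times\mathcal V\to[0,1]$, put
$$\mathcal U_P(M)=n^{-1}\sum_{i=1}^n \mathrm E\,u(Z_i,V_i).$$
For example, $u$ may compare the embeddings of two images. A negative squared distance between latent codes leads to rank matching.

**Oracle Benchmark.** A measurable $k\ge0$ on $\mathcal Z\times\mathcal V$ is *banded* if $a(v)\le k(z,v)\le Ba(v)$ for some measurable $a$. It is *admissible* if, in addition, $\int k(z,v)\,dP(z)=1$ and $\int k(z,v)\,dQ(v)=1$ almost everywhere. In that case $1/B\le a\le 1$ almost everywhere. Define
$$\mathrm{OPT}_\varepsilon(P,Q)=\sup_{k\text{ admissible}}\iint uk\,dP\,dQ. \tag{1}$$
An oracle that knows $P$ can draw each $V_i$ independently from $k(Z_i,v)\,dQ(v)$. This release is $(\varepsilon,0)$-private and is iid from $Q$ under that $P$. Program (1) combines the constraints of local privacy [10] with those of capacity-constrained transport [11].

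### B. Synthesis by Private Prices

Both of our mechanisms draw a pool $X_1,\dots,X_n$ iid from $Q$ and assign it bijectively to the records. Both first relabel the records uniformly at random, and restore the labels at the end.

Write $u_i=(u(Z_i,X_j))_{j\le n}$ and $\langle x,y\rangle=n^{-1}\sum_jx_jy_j$. Let $\|\cdot\|$ be the corresponding norm. For $\delta\in(0,1)$, put
$$\ell=\log(en),\qquad L=\log(e/\delta),\qquad \Delta=e^{\varepsilon/2}\,\ell\,(L/n)^{1/4}.$$
If $\Delta\ge\min(1,\varepsilon)$, Algorithm 1 returns the pool in random order. Otherwise let
$$B_0=e^{\varepsilon-\Delta},\qquad \Theta=[1/B_0,1]^n\times[-2,2]^n .$$
A point $(a,\psi)\in\Theta$ gives each pool item a floor $a_j$ and a price $\psi_j$.

**Response of a Record.** Given $(a,\psi)$, record $i$ starts from $w=a$. It raises the coordinates $w_j$ to $B_0a_j$, in decreasing order of $u_{ij}-\psi_j$, until $\langle w,1\rangle=1$. The last coordinate may be raised only partly. Let $\phi$ be the value of $u_{ij}-\psi_j$ at that coordinate, or the largest value if nothing is raised. Put
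$$y_j=u_{ij}-\psi_j-\phi,\qquad g_j=\max(y_j,B_0y_j).$$
The response is $(g,w)$.

**Algorithm 1.** Set $\sigma=22B_0\sqrt L/\Delta$ and $h=1/(\sigma\sqrt n)$, and fix $\theta_1\in\Theta$.

1. *Prices.* For $t=1,\dots,n$, compute the responses $(g_{t,i},w_{t,i})$ to $\theta_t=(a_t,\psi_t)$. With independent $\xi_t\sim N(0,\sigma^2I_{2n})$, set
$$G_t=n^{-1}\sum_i(g_{t,i},\,w_{t,i}-1),\qquad \theta_{t+1}=\mathrm{Proj}_\Theta\{\theta_t+h(G_t+\xi_t)\}.$$
2. *Averaging.* Put $a=n^{-1}\sum_ta_t$ and $w_i=n^{-1}\sum_tw_{t,i}$.
3. *Assignment.* Visit the records in a fresh uniformly random order. Suppose the set of unused items is $A$, with $|A|=r$, when record $i$ is visited. Let $W_i(A)$ be the first point on the polygonal path $a\to w_i\to B_0a$ whose coordinates in $A$ sum to $r$. Give the record item $j\in A$ with probability $W_i(A)_j/r$.

The point $W_i(A)$ exists because $a\le1\le B_0a$. The algorithm uses $O(n^3\log n)$ arithmetic operations.

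**Connection with Private Optimization.** Step 1 adapts the private dual decomposition of [8], with the floors as additional variables. Private selection from a pool of candidates appears in [12]. The additional task in Step 3 is to exhaust the pool with no further privacy cost and almost no loss of utility.

### C. Synthesis by Block Matching

**Algorithm 2.** Fix a block size $b$ and a probability $q\in(0,1)$.

1. Split the records and the pool into blocks of size $b$, with at most one smaller block. Within each block, assign the items uniformly at random.
2. Select each record independently with probability $q$. The selection is not released.
3. Within each block, reassign the items of the selected records among those records so as to maximize their total utility.

Ties are broken by giving the record–item pairs distinct powers of two as secondary utilities. The algorithm adds no noise, and it allows $u$ to be any real function.

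### D. Sampling and Privacy Properties

**Lemma 1.** (Exactness and privacy) *Both algorithms are exact. Algorithm 1 is $(\varepsilon,\delta)$-private. Algorithm 2 is $(\varepsilon,0)$-private whenever $1+bq/(1-q)\le e^\varepsilon$.*

## III. Statistical Guarantees

### A. Approximate Privacy

**Theorem 1.** (Oracle linkage in every dimension)

*(a) There is a universal constant $C$ such that Algorithm 1 satisfies, for all $P,Q,u,n$, all $\varepsilon>0$ and all $\delta\in(0,1)$,*
$$\mathcal U_P(M)\ge \mathrm{OPT}_\varepsilon(P,Q)-C\,e^{\varepsilon/2}\log(en)\Big(\frac{\log(e/\delta)}{n}\Big)^{1/4}.$$

*(b) Let $M$ be any $(\varepsilon,\delta)$-private mechanism, possibly depending on $P$, under which each $V_i$ has law $Q$. Then*
$$\mathcal U_P(M)\le \mathrm{OPT}_\varepsilon(P,Q)+12\sqrt\delta .$$

**Remark 1.** Part (a) assumes no smoothness, metric structure or relation between $P$ and $Q$. In particular, it applies when neither $P$ nor a rank map can be estimated from $n$ records.

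To assess the rate, define the worst-case regret
$$\mathcal R_n(\varepsilon,\delta)=\sup_{\mathcal Z,\mathcal V,Q,u}\ \inf_M\ \sup_P\ \{\mathrm{OPT}_\varepsilon(P,Q)-\mathcal U_P(M)\}.$$
The infimum is over all exact $(\varepsilon,\delta)$-private mechanisms, which need not use a pool.

**Theorem 2.** (Sharpness of the rate) *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$ and $\delta\le n^{-2}$,*
$$\mathcal R_n(\varepsilon,\delta)\ge c_\varepsilon(n\log n)^{-1/4}.$$

Hence $\mathcal R_n(\varepsilon,n^{-\gamma})=n^{-1/4+o(1)}$ for every fixed $\varepsilon>0$ and $\gamma\ge2$.

**Remark 2.** The exponent comes from two uses of one privacy budget. Spending $\Delta$ on prices costs about $\Delta$ in linkage, and it yields prices of accuracy about $1/(\Delta\sqrt n)$. The proof of Theorem 2 shows that no mechanism escapes this conflict. It combines the tracing method of [13] with the fact that a nearly optimal link exhausts the budget of each record.

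### B. Pure Privacy

Let $\mathcal U^0=\iint u\,dP\,dQ$, the utility of an unlinked sample. For $e^\varepsilon>5$, let $M^\ast$ be Algorithm 2 with $b=\lfloor e^\varepsilon-1\rfloor$ and $q=1/2$. For $e^\varepsilon\le5$, let $M^\ast$ pair the records at random and give each pair two pool items. It chooses the better of the two assignments with probability $B/(1+B)$. An unpaired record receives the remaining item.

**Theorem 3.** (Pure privacy)

*(a) The mechanism $M^\ast$ is exact and $(\varepsilon,0)$-private. For $n\ge\max(2,e^\varepsilon)$ and every real utility integrable under $P\otimes Q$,*
$$\mathcal U_P(M^\ast)-\mathcal U^0\ge c\,\{\mathrm{OPT}_\varepsilon(P,Q)-\mathcal U^0\},$$
*where $c>0$ is universal. The proof gives $c=1/2520$.*

*(b) For every $\varepsilon>0$, $\ \liminf_{n\to\infty}\mathcal R_n(\varepsilon,0)>0$.*

**Remark 3.** Thus $\delta>0$ is necessary in Theorem 1(a). Part (b) covers every exact purely private mechanism, including the exponential mechanism over assignments [14]. Its proof is a packing argument in the style of [15]. The examples for both lower bounds have dimension growing with $n$.

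## IV. Applications

### A. Rank Preservation

PASS matches both the latent codes and the base sample to a Halton grid, and then composes the two matchings. It releases an invertible transform of the matched base points plus noise $\tau e_i$. Take the uniform base on $[0,1]^2$ and standard Gaussian $e_i$, as in Example 1 of [1]. Use the Halton points in bases 2 and 3 with indices $0,\dots,n-1$.

**Proposition 1.** (Halton matching is not private) *Let $n\to\infty$ through powers of two, and let $\tau=o(\sqrt n)$. There are data sets differing in one record whose releases have total variation distance tending to one.*

Our mechanisms do retain ranks privately. Let $Q$ be uniform on $[0,1]^d$. Let $P$, supported in $[0,1]^d$, be the image of $Q$ under $\nabla\varphi$, where $\lambda_1I\preceq\nabla^2\varphi\preceq\lambda_2I$ and $\lambda_1>0$. The unknown population rank map is $\mathrm{rk}=(\nabla\varphi)^{-1}$. Take $u(z,v)=1-|z-v|^2/d$ and put
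$$\mathrm{Err}=n^{-1}\sum_i\mathrm E|V_i-\mathrm{rk}(Z_i)|^2 .$$

**Corollary 1.** (Optimal rank error) *The following hold with constants depending only on $d,\lambda_1,\lambda_2$.*

*(a) Algorithm 1 has $\mathrm{Err}\le C(e^{-2\varepsilon/(d+2)}+\Delta)$.*

*(b) Let $d\ge3$ and $n\ge B\ge2$. Algorithm 2 with $b=\lfloor(B-1)^{d/(d+2)}\rfloor$ and $q/(1-q)=(B-1)/b$ is $(\varepsilon,0)$-private and has $\mathrm{Err}\le Ce^{-2\varepsilon/(d+2)}$.*

*(c) Every exact $(\varepsilon,\delta)$-private mechanism has $\mathrm{Err}\ge ce^{-2\varepsilon/(d+2)}-C\sqrt\delta$.*

### B. Inference for Linked Data

Suppose an analyst holds variables $Y_i$ on the same individuals, and the pairs $(Z_i,Y_i)$ are iid. Consider the null hypothesis that $Z_i$ and $Y_i$ are independent. Under it, an exact release $V$ is iid from $Q$ and independent of $Y$.

For any statistic $H$, the value $H(V,Y)$ is therefore exchangeable with its values on fresh samples from $Q$. The resulting Monte Carlo P-value is valid at every sample size, however far $Q$ is from $P$. This is a private counterpart of the randomized rank tests of [16].

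## V. Conclusion

Exactness, privacy and oracle linkage can be obtained together, for any data type and without a holdout sample. The minimax cost is $n^{-1/4}$ up to logarithms under approximate privacy, and it does not vanish under pure privacy.

The results have limitations. The generator is public, so training it on the protected records would require a separate budget. We have not determined the exact logarithmic factors, the best dependence on $\varepsilon$ in Theorem 1, or the best constant in Theorem 3.

---

# Supplementary Materials

## S1. Technical Lemmas

We call integrals over $z$ *column sums* and integrals over $v$ *row sums*.

**Lemma 2.** (Repair of marginals) *Let $k$ be banded and integrable. Suppose its column sums and row sums are at $L^1$ distances $\eta$ and $\eta'$ from 1. Then*
$$\iint uk\,dP\,dQ\le\mathrm{OPT}_\varepsilon(P,Q)+\tfrac32\eta+\tfrac12\eta'.$$

**Proof of Lemma 2:** Divide each column by its sum, and replace zero columns by 1. This changes $k$ by $\eta$ in $L^1$. The result $k_1$ is banded, with some floor $a$, and has column sums 1. Its row sums $r(z)$ satisfy
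$$e:=\int(r-1)_+\,dP=\int(1-r)_+\,dP\le(\eta+\eta')/2 .$$
If $e=0$, we are done. Otherwise, for $r(z)>1>r(z')$, put
$$m(z,z',v)=\frac{(r(z)-1)(1-r(z'))}{e}\cdot\frac{(k_1(z,v)-k_1(z',v))_+}{\int(k_1(z,\cdot)-k_1(z',\cdot))_+\,dQ},$$
and put $m=0$ for all other pairs. The last denominator is at least $r(z)-r(z')$. Define
$$k_2(z,v)=k_1(z,v)-\int m(z,z',v)\,dP(z')+\int m(z',z,v)\,dP(z').$$
The column sums are unchanged, and every row sum becomes 1.

If $r(z)>1$, nothing is added, and the amount subtracted is at most $k_1(z,v)-a(v)$. If $r(z)<1$, nothing is subtracted, and the amount added is at most $Ba(v)-k_1(z,v)$. Hence $k_2$ is admissible. The total mass subtracted is $e$, so the utility falls by at most $e$. ∎

**Lemma 3.** (Clipping) *Let $K$ be a Markov kernel with $K(z,E)\le BK(z',E)+\delta$ for all $z,z',E$, where $\delta\le1/4$. Put $\Pi=\int K(z,\cdot)\,dP(z)$. Let $f(z,\omega)$ be a jointly measurable density of the part of $K(z,\cdot)$ that is absolutely continuous with respect to $\Pi$. Then the singular part has mass at most $\delta$. Moreover, there are $a(\omega)\in[0,2]$ and $\tilde f\in[a,Ba]$ with*
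$$\iint|f-\tilde f|\,dP\,d\Pi\le3\sqrt\delta .$$

**Proof of Lemma 3:** Apply the hypothesis to a $\Pi$-null set carrying the singular part of $K(z,\cdot)$, and average over $z'$. This gives the first claim.

Next apply it to $\{f(z,\cdot)>Bf(z',\cdot)\}$, with the singular set of $K(z',\cdot)$ removed. This gives
$$\int(f(z,\cdot)-Bf(z',\cdot))_+\,d\Pi\le\delta. \tag{2}$$
Also, $\int f(z,\omega)\,dP(z)\le1$ almost everywhere. If $\delta=0$, take $a$ to be the essential infimum over $z$.

If $\delta>0$, let $a(\omega)$ be the lower $\sqrt\delta$-quantile of $f(Z,\omega)$ under $P$, and clip $f$ to $[a,Ba]$. Markov's inequality gives $a\le2$, so $\mathrm E(a-f)_+\le2\sqrt\delta$. An independent $Z'$ has $f(Z',\omega)\le a(\omega)$ with probability at least $\sqrt\delta$. Averaging (2) therefore gives $\sqrt\delta\,\mathrm E(f-Ba)_+\le\delta$. ∎

For the next two lemmas, fix the records and the pool in Algorithm 1, and assume $\Delta<\min(1,\varepsilon)$. Let $\mathrm{OPT}^\circ$ be the value of (1) at level $\varepsilon-\Delta$ for the matrix $(u_{ij})$, with uniform marginals. Put
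$$\mathrm{val}=n^{-1}\sum_i\langle u_i,w_i\rangle,\qquad c_j=n^{-1}\sum_iw_{ij},\qquad \eta=n^{-1}\sum_j|c_j-1| .$$

**Lemma 4.** (Accuracy of prices) *There is a random variable $R$ with*
$$\mathrm{val}\ge\mathrm{OPT}^\circ-R,\qquad \eta\le2R,\qquad \mathrm ER\le16\sigma/\sqrt n .$$

**Proof of Lemma 4:** Let $k^\ast$ attain $\mathrm{OPT}^\circ$, with floor $a^\ast$. A response to $\theta_t$ satisfies $w_jy_j=a_{t,j}g_j$, whereas $k^\ast_{ij}y_j\le a_j^\ast g_j$. Both $w$ and the row $k_i^\ast$ have mean 1. Hence
$$\langle u_i-\psi_t,\,k_i^\ast-w_{t,i}\rangle\le\langle a^\ast-a_t,\,g_{t,i}\rangle .$$
Average over $i$ and $t$, and use that the columns of $k^\ast$ have mean 1. For every $\psi\in[-2,2]^n$,
$$\mathrm{OPT}^\circ-\mathrm{val}+\langle\psi,c-1\rangle\le R:=\sup_{\theta\in\Theta}\frac1n\sum_t\langle\theta-\theta_t,G_t\rangle .$$
Maximizing over $\psi$ gives $\mathrm{OPT}^\circ-\mathrm{val}+2\eta\le R$. The matrix $(w_{ij})$ is banded at level $\varepsilon-\Delta$ and its rows have mean 1. Lemma 2 therefore gives $\mathrm{val}\le\mathrm{OPT}^\circ+3\eta/2$. The first two claims follow.

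The squared diameter of $\Theta$ is at most 17. Projection does not increase distances, so expanding $\|\theta_{t+1}-\theta\|^2$ and telescoping gives
$$\sum_t\langle\theta-\theta_t,G_t+\xi_t\rangle\le\frac{17}{2h}+\frac h2\sum_t\|G_t+\xi_t\|^2\qquad(\theta\in\Theta).$$
Since $|g_j|\le5B_0$ and $|w_j-1|\le B_0$, we have $\mathrm E\|G_t+\xi_t\|^2\le26B_0^2+2\sigma^2\le3\sigma^2$.

It remains to remove the noise from the left side. The sum $\sum_t\langle\theta_t-\theta_1,\xi_t\rangle$ has mean zero, and
$$\mathrm E\sup_\theta\Big|\Big\langle\theta-\theta_1,\sum_t\xi_t\Big\rangle\Big|\le\sigma\sqrt{34n}.$$
Thus $\mathrm ER\le(10+\sqrt{34})\,\sigma/\sqrt n$. ∎

**Lemma 5.** (Accuracy of assignment) *Put $\zeta_r=B_0\sqrt{\log(2n)/(2r)}$. Given Steps 1 and 2, the expected average utility in Step 3 is at least $\mathrm{val}-(4\eta+20\zeta_n)\ell$.*

**Proof of Lemma 5:** Let $I_r$ and $A_r$ be the remaining records and items when $r$ of each are left. We couple $A_r$ with a set $A_r^\ast$ that loses a uniformly random element at each step, starting from $A_n^\ast=A_n$. Write $d_r=|A_r\setminus A_r^\ast|$.

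The path in Step 3 is coordinatewise nondecreasing. Hence any two of $W_i(A)$, $W_i(A')$ and $w_i$ are comparable as vectors. In particular,
$$\sum_{j\in A}|W_i(A)_j-w_{ij}|=\Big|\sum_{j\in A}w_{ij}-r\Big|. \tag{3}$$

*The coupling.* Given the past, draw $i$ uniformly from $I_r$. Draw $J\in A_r$ and $J'\in A_r^\ast$ from a maximal coupling of the laws $W_i(A_r)/r$ and $W_i(A_r^\ast)/r$. One of these laws dominates the other on all of $A_r\cap A_r^\ast$. So if $J\ne J'$, at most one of the two lies in this intersection.

Next, draw $J^\ast$ by maximally coupling the uniform law on $A_r^\ast$ with the law of $J'$ given the past, that is, averaged over $i$. Remove $i$ from $I_r$, $J$ from $A_r$ and $J^\ast$ from $A_r^\ast$.

When $J^\ast=J'$, the intersection loses at most one element. It never loses more than two. Therefore
$$d_{r-1}\le d_r+\mathbf 1\{J^\ast\ne J'\}. \tag{4}$$

*Concentration.* Each of $I_r$ and $A_r^\ast$ is marginally a uniformly random set of size $r$. We do not need them to be independent. Define
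$$\alpha_r=\max_i\Big|\frac1r\sum_{j\in A_r^\ast}w_{ij}-1\Big|,\qquad \alpha'_r=\max_i\Big|\frac1r\sum_{j\in A_r^\ast}u_{ij}w_{ij}-\langle u_i,w_i\rangle\Big|,$$
$$\beta_r=\max_j\Big|\frac1r\sum_{i\in I_r}w_{ij}-c_j\Big| .$$
A mean of $r$ values in $[0,B_0]$, sampled without replacement, is sub-Gaussian with variance parameter $B_0^2/(4r)$ [17]. Hence each of these three maxima has expectation at most $\zeta_r$. By (3),
$$\Pr(J^\ast\ne J')\le\frac12\mathrm E\Big[\alpha_r+\beta_r+\frac1r\sum_{j\in A_r^\ast}|c_j-1|\Big]\le\zeta_r+\frac\eta2 .$$
Since $\sum_r\zeta_r\le2n\zeta_n$, inequality (4) gives $\mathrm Ed_r\le n(\eta/2+2\zeta_n)$ for every $r$.

*Utility.* Let $D_r$ be the symmetric difference of $A_r$ and $A_r^\ast$. By (3), the conditional expected utility of record $i$ at this step is at least
$$\langle u_i,w_i\rangle-\alpha'_r-\alpha_r-\frac2r\sum_{j\in D_r}w_{ij}.$$
The average over $i\in I_r$ of the last sum is at most $2d_r+n\eta+2r\beta_r$. So the expected utility of the step is at least
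$$\mathrm{val}-6\zeta_r-\frac nr(4\eta+8\zeta_n).$$
Average over $r$, using $\sum_{r\le n}1/r\le\ell$. ∎

## S2. Technical Proofs of Main Results

**Proof of Lemma 1:** *Exactness.* Random relabelling makes $V$ exchangeable. So $V$ has the same law as an independent uniform permutation of $V$. The latter is an independent uniform permutation of the pool, which is iid from $Q$.

*Algorithm 1.* The case $\Delta\ge\min(1,\varepsilon)$ is immediate. Otherwise, fix the relabelling, the pool and the visiting order. Given $\theta_t$, replacing one record changes $G_t$ by squared Euclidean distance at most $101B_0^2/n$.

We use the following result of [18]. Adaptive Gaussian queries with total squared sensitivity $s^2$ and noise variance $\sigma^2$ are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private, where $\rho=s^2/(2\sigma^2)$. Here $\rho\le\Delta^2/(9L)$, so the sequence $(\theta_t)$ is $(\Delta,\delta)$-private.

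Given this sequence, $a$ is fixed and $w_i$ depends only on record $i$. The probability of any complete assignment is a product of $n$ factors. Only one factor involves the replaced record, and it always lies in $[a_j/r,\,B_0a_j/r]$. Step 3 is thus $(\varepsilon-\Delta,0)$-private given the prices. Composition [9] gives $(\varepsilon,\delta)$-privacy.

*Algorithm 2.* Fix a block of size $b'\le b$, its items, and a bijection $\pi$ from its records to its items. Given the selected set $S$,
$$\Pr(\pi\mid S)=\frac{|S|!}{b'!}\,\mathbf 1\{\pi|_S\text{ is the best matching of }S\text{ to }\pi(S)\}.$$
A restriction of a best matching is again a best matching. Hence $\Pr(\pi\mid S\cup\{i\})\le b\Pr(\pi\mid S)$ for $i\notin S$.

Let $p_0(\pi)$ be the probability of $\pi$ given that $i$ is not selected. It does not depend on $Z_i$, and
$$(1-q)\,p_0(\pi)\le\Pr(\pi)\le(1-q+qb)\,p_0(\pi).$$
Replacing $Z_i$ therefore changes $\Pr(\pi)$ by a factor of at most $1+bq/(1-q)$. The other blocks are unaffected. ∎

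**Proof of Theorem 1:** *Part (a).* Every admissible $k$ has $k\ge1/B$, so
$$\mathrm{OPT}_\varepsilon-\mathcal U^0\le1-1/B\le\min(1,\varepsilon). \tag{5}$$
This settles the case $\Delta\ge\min(1,\varepsilon)$. Otherwise, Lemmas 4 and 5 give
$$\mathcal U_P(M)\ge\mathrm E\,\mathrm{OPT}^\circ-16(1+8\ell)\sigma/\sqrt n-20\ell\zeta_n\ge\mathrm E\,\mathrm{OPT}^\circ-C\Delta .$$
Here we used $\sigma/\sqrt n\le22\Delta/\ell^2$ and $\ell\zeta_n\le\Delta^2\le\Delta$.

Let $k$ be admissible for $(P,Q)$ at level $\varepsilon-\Delta$. The matrix $k(Z_i,X_j)$ is banded. Each row mean and column mean has expectation 1 and variance at most $B/n$. Lemma 2 gives
$$\mathrm E\,\mathrm{OPT}^\circ\ge\mathrm{OPT}_{\varepsilon-\Delta}(P,Q)-2\sqrt{B/n},$$
and $\sqrt{B/n}\le\Delta$.

Finally, let $k$ be admissible at level $\varepsilon$, and put $s=(B-B_0)/(B-1)$. Since the floor of $k$ is at most 1, the density $(1-s)k+s$ is admissible at level $\varepsilon-\Delta$. By (5), it loses at most $s(1-1/B)\le\Delta$ in utility. Hence $\mathrm{OPT}_{\varepsilon-\Delta}\ge\mathrm{OPT}_\varepsilon-\Delta$.

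*Part (b).* We may assume $\delta\le1/4$. Let $I$ be a uniform index, and let $K(z,\cdot)$ be the law of $V_I$ when record $I$ is set to $z$. Averaging the privacy inequality over the other records shows that Lemma 3 applies, with $\Pi=Q$.

The row and column sums of $\tilde f$ are within $\delta+3\sqrt\delta$ of 1 in $L^1$. By Lemma 2,
$$\mathcal U_P(M)\le\delta+3\sqrt\delta+\iint u\tilde f\,dP\,dQ\le\mathrm{OPT}_\varepsilon+3(\delta+3\sqrt\delta).\qquad∎$$

**Proof of Theorem 2:** In this proof, $C$ depends only on $\varepsilon$, and $n$ is large. Put $D=n^3$ and $t=\frac12(n\log n)^{-1/4}$.

*The model.* Let $Q$ be uniform on the pairs $v=(j,\alpha)\in\{1,\dots,D\}\times\{\pm1\}$. For $\theta\in[-t,t]^D$, a record from $P_\theta$ is *neutral*, written $0$, with probability $1/2$. Otherwise it is *active*, and equals a vector $x\in\{\pm1\}^D$ with independent coordinates of means $\theta_j$. Set
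$$u(0,v)=0,\qquad u(x,v)=\begin{cases}1,&\alpha x_j=1,\\-B,&\alpha x_j=-1.\end{cases}$$
Rescaling $u$ to $[0,1]$ changes only the constants.

Write $\tau(v)=\alpha\theta_j$. Let $\chi(x,v)$ equal $B$ if $\alpha x_j=1$, and 1 otherwise. For fixed $v$,
$$\mathrm E[\mathbf 1_{\rm act}\chi]=\frac{B+1+(B-1)\tau}{4},\qquad \mathrm E[\mathbf 1_{\rm act}u\chi]=\frac{B\tau}2 . \tag{6}$$

*Step 1: the oracle gains order $t$.* Take
$$k(0,v)=1-\kappa\,\mathrm{sgn}\,\tau,\qquad k(x,v)=a(v)\chi(x,v),\qquad a(v)=\frac{2(1+\kappa\,\mathrm{sgn}\,\tau)}{B+1+(B-1)\tau}.$$
Since $2/(B+1)<1<2B/(B+1)$, this $k$ is banded for some small $\kappa=\kappa(\varepsilon)>0$ and all large $n$.

Its column sums and its neutral row sum equal 1. An active row sum is an average of $D$ independent bounded terms, and it has mean 1. By Lemma 2 and (6),
$$\mathrm{OPT}_\varepsilon(P_\theta,Q)\ge\frac{B\kappa}{B+1}\cdot\frac1D\sum_j|\theta_j|-Ct^2-CD^{-1/2}. \tag{7}$$

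*Step 2: departures from the band edges cost utility.* Let $M$ be exact and $(\varepsilon,\delta)$-private, with outputs $V_l=(j_l,\alpha_l)$. Fix $\theta$ and $i$. Let $\omega$ consist of all outputs, together with the neutral or active status of every record other than $i$.

Apply Lemma 3 to the kernel from $Z_i$ to $\omega$, obtaining $f$, $\tilde f$ and $a$. The spaces are finite and $P_\theta$ has full support, so there is no singular part. Let $\mathrm E_0$ denote expectation under $P_\theta\otimes\Pi$. Put
$$f^\ast(x,\omega)=a(\omega)\chi(x,V_i),\qquad \mu_i=\mathrm E_0[\mathbf 1_{\rm act}|\tilde f-f^\ast|].$$
For active records, $\tilde f\in[a,Ba]$ implies $u\tilde f\le uf^\ast-|\tilde f-f^\ast|$. With $\tau=\tau(V_i)$, equation (6) gives
$$\mathrm Eu(Z_i,V_i)\le\tfrac B2\mathrm E_0[a\tau]-\mu_i+3B\sqrt\delta. \tag{8}$$
The identity $\int f\,dP_\theta=1$ and (6) give
$$\frac{B+1}4a=1-\frac{f(0,\omega)}2-\frac{B-1}4a\tau+\mathrm{err}(\omega),\qquad \mathrm E_0|\mathrm{err}|\le\mu_i+3\sqrt\delta .$$
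Substitute this into (8). Exactness gives $\mathrm E_0\tau=0$, and the term containing $a\tau^2$ is nonpositive. Since $|\tau|\le t\le1/4$, averaging over $i$ yields
$$\mathcal U_{P_\theta}(M)\le\frac B{B+1}\mathrm{Cor}(\theta)-\frac{\bar\mu}2+\frac Cn . \tag{9}$$
Here $\bar\mu=n^{-1}\sum_i\mu_i$ and $\mathrm{Cor}(\theta)=-n^{-1}\sum_i\mathrm E[\tau(V_i)\mid Z_i=0]$.

*Step 3: tracing.* Define
$$\hat\theta_j=-\sum_l\alpha_l\mathbf 1\{Z_l=0,\ j_l=j\},\qquad \gamma_j=\frac{t^2-\theta_j^2}{2(1-\theta_j^2)}\le\frac{t^2}2 .$$
For an active record $Z_i=x$, put $S_i=\sum_j\gamma_j\hat\theta_j(x_j-\theta_j)$. Let
$$\mathrm{Tr}(\theta)=\frac2n\sum_i\mathrm E[\mathbf 1\{Z_i\ne0\}S_i].$$
Note that $\mathrm{Cor}(\theta)=(2/n)\sum_j\theta_j\mathrm E\hat\theta_j$.

For smooth $F$, integration by parts gives
$$\int_{-t}^tsF(s)\,ds=\frac12\int_{-t}^t(t^2-s^2)F'(s)\,ds .$$
The score for $\theta_j$ is the sum of $(x_j-\theta_j)/(1-\theta_j^2)$ over the active records. Taking $F=\mathrm E\hat\theta_j$ shows that
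$$\int_{[-t,t]^D}\{\mathrm{Cor}(\theta)-\mathrm{Tr}(\theta)\}\,d\theta=0. \tag{10}$$

We now bound $\mathrm{Tr}$. When record $i$ is active, $\hat\theta$ is a function of $\omega$. Hence $\mathrm E[\mathbf 1_{\rm act}S_i]=\mathrm E_0[\mathbf 1_{\rm act}S_if]$, and always $|S_i|\le nt^2$.

Replacing $f$ by $\tilde f$ costs at most $3\sqrt\delta\,nt^2\le3t^2$. By exactness, $j_1,\dots,j_n$ are distinct except on an event of $\Pi$-probability at most $1/n$. That event contributes at most $2Bt^2$.

Fix $\omega$ with distinct indices. Then $\hat\theta_{j_i}=0$ and $\sum_j\hat\theta_j^2\le n$. Under $\mathrm E_0$, the coordinates of $x$ remain independent with means $\theta_j$. Since $f^\ast$ depends on $x$ only through $x_{j_i}$, the product $S_if^\ast$ has mean zero. Hoeffding's inequality gives
$$\Pr\big(|S_i|>t^2\sqrt{n\log n}\ \big|\ \omega,\ \text{active}\big)\le2n^{-2}.$$
Using $|\tilde f-f^\ast|\le2B$, we conclude that
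$$\mathrm E[\mathbf 1_{\rm act}S_i]\le t^2\sqrt{n\log n}\,\mu_i+Ct^2=\mu_i/4+Ct^2 .$$
Thus $\mathrm{Tr}(\theta)\le\bar\mu/2+Ct^2$. Together with (9), this gives
$$\mathcal U_{P_\theta}(M)\le\frac B{B+1}\{\mathrm{Cor}(\theta)-\mathrm{Tr}(\theta)\}+Ct^2 .$$

Average over uniform $\theta$. By (10), the mechanism's mean utility is at most $Ct^2$. By (7), the oracle's mean utility is at least $\kappa t/4-Ct^2$. For large $n$, some $\theta$ therefore has regret at least $\kappa t/8$. ∎

**Proof of Theorem 3:** *Part (a).* For $B>5$, exactness and privacy follow from Lemma 1. For the paired mechanism, exactness follows in the same way, and both assignments always have probability between $1/(1+B)$ and $B/(1+B)$.

Define the doubly centered utility
$$\hat u=u-\int u\,dP-\int u\,dQ+\mathcal U^0 .$$
Replacing $u$ by $\hat u$ changes no best matching. It lowers both $\mathcal U_P$ and $\mathrm{OPT}_\varepsilon$ by $\mathcal U^0$. Put $\Gamma=\mathrm{OPT}_\varepsilon-\mathcal U^0$, $m=\iint|\hat u|\,dP\,dQ$, $\hat u_{ij}=\hat u(Z_i,X_j)$ and
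$$F_s=\mathrm E\max_\pi\sum_{i\le s}\hat u_{i\pi(i)} .$$
The sequence $F_s$ is nonnegative and superadditive, hence nondecreasing. Conditioning on $(Z_1,X_1)$ and applying Jensen's inequality gives
$$F_2=\tfrac12\mathrm E|\hat u_{11}+\hat u_{22}-\hat u_{12}-\hat u_{21}|\ge m/2 .$$

Suppose $B\le5$. There are at least $n/3$ pairs, and each gains $F_2(B-1)/(B+1)$. Every admissible $k$ has $|k-1|\le B-1$, so $\Gamma\le(B-1)m$. The gain per record is therefore at least $\Gamma/36$.

Suppose $B>5$, and put $s=\lfloor b/4\rfloor\ge1$. Fix an admissible $k$. We construct a matching of $2s$ records to $2s$ items.

For $i,j\le s$, mark the pair $(i,j)$ independently with probability $k(Z_i,X_j)/B$. Keep a marked pair if $\hat u_{ij}>0$ and no other pair in its row or column is marked. Given $(Z_i,X_j)$, the latter condition fails with probability at most $2(s-1)/B\le1/2$.

Complete the matching uniformly at random. At least $s$ records are left, so the completion uses each pair with conditional probability at most $1/s$. Since $\mathrm E\hat u_-=m/2$,
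$$F_{2s}\ge\frac{s^2}{2B}\iint\hat u_+k\,dP\,dQ-2sm .$$
Also $F_{2s}\ge sF_2\ge sm/2$. Combining the two bounds gives $F_{2s}\ge s^2\Gamma/(10B)$.

There are at least $n/(2b)$ full blocks. In each, at least $2s$ records are selected with probability at least $1/2$. Unselected records have mean gain zero. As $b\le4s+3$ and $B\le4s+5$, the gain per record is at least
$$\frac{F_{2s}}{4b}\ge\frac{s^2\,\Gamma}{40(4s+3)(4s+5)}\ge\frac\Gamma{2520}.$$

*Part (b).* Fix a small $t>0$, depending only on $\varepsilon$. Put
$$B_t=(1-t)B+t,\qquad \lambda=t/B_t,\qquad \rho=1-1/B,\qquad D=n^3 .$$
Let $Q$ be uniform on the triples $v=(j,\alpha,\beta)\in\{1,\dots,D\}\times\{\pm1\}^2$. A record is either a sign $y$ or a vector $s\in\{\pm1\}^D$, with
$$u(y,v)=\lambda y\beta,\qquad u(s,v)=\alpha s_j .$$
Rescaling $u$ to $[0,1]$ halves all differences. The law $P_s$ gives mass $(1-t)/2$ to each sign and mass $t$ to $s$. Let $\mathcal V_\pm$ be the halves of $\mathcal V$ on which $\alpha s_j=\pm1$.

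*The oracle.* On $\mathcal V_-$, take $k(s,v)=1/B_t$ and $k(y,v)=B/B_t$. On $\mathcal V_+$, take
$$k(s,v)=2-1/B_t,\qquad k(y,v)=2-B/B_t+y\beta\rho^2/2 .$$
All row and column sums equal 1. As $t\to0$, the values on $\mathcal V_+$ tend to $1+\rho$ and $1\pm\rho^2/2$. Their largest ratio is below $(1+\rho)/(1-\rho^2)=B$. So $k$ is admissible for small $t$, and
$$\mathrm{OPT}_\varepsilon(P_s,Q)\ge t-\lambda+\lambda(1-t)\rho^2/4. \tag{11}$$

*An arbitrary mechanism.* Let $M$ be exact and $(\varepsilon,0)$-private. Let $k(z,\cdot)$ be the $Q$-density of $V_I$ given $Z_I=z$, for a uniform index $I$. Then $k$ is admissible on the support of $P_s$. Write
$$g(v)=\beta\{k(+1,v)-k(-1,v)\}/2 ,$$
and let $\bar g_\pm$ be its averages over $\mathcal V_\pm$. The column constraint and the inequalities $k(\pm1,v)\le Bk(s,v)$ give
$$k(s,v)\ge\{1+(1-t)|g(v)|\}/B_t .$$
The row $k(s,\cdot)$ has mean 1. So its contribution to the utility is $t$ times one minus its average over $\mathcal V_-$. It follows that
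$$\mathcal U_{P_s}(M)\le t-\lambda+\lambda(1-t)\Big\{\frac{\bar g_++\bar g_-}2-|\bar g_-|\Big\}\le t-\lambda+\lambda\,\frac{\mathrm ET}{n}. \tag{12}$$
Here $T=\sum_iY_i\alpha_i\beta_is_{j_i}$, where $Y_i=Z_i$ for a sign and $Y_i=0$ otherwise. The last step uses $\mathrm ET/n=(1-t)(\bar g_+-\bar g_-)/2$.

Draw $s$ uniformly, and condition on $Y$, which is independent of $s$. Let $E$ be the event that the $j_i$ are distinct and $T>n\sqrt{5\varepsilon t}$. If every copy of $s$ in the data is replaced by $+1$, the output becomes independent of $s$. Then $E$ has probability at most $e^{-5\varepsilon tn/2}$, by Hoeffding's inequality.

With probability tending to one, there are at most $2tn$ such copies. In that case, privacy bounds the conditional probability of $E$ for the actual data by
$$e^{2\varepsilon tn}e^{-5\varepsilon tn/2}\to0 .$$
By exactness, the $j_i$ are distinct with probability at least $1-1/n$. Hence some $s$ has $\mathrm ET/n\le\sqrt{5\varepsilon t}+o(1)$, uniformly over $M$.

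Comparing (11) with (12), the regret at this $s$ is at least
$$\lambda\{(1-t)\rho^2/4-\sqrt{5\varepsilon t}-o(1)\}.$$
For sufficiently small $t$, its limit is positive. ∎

**Proof of Proposition 1:** Sort the Halton points by their first coordinates, and let $h_1,\dots,h_n$ be their second coordinates. Take the codes $(i/n,0)$ for $i=1,\dots,n$. Form a neighbouring data set by moving the first code to $(2,0)$. Record $i\ge2$ is matched to grid point $i$ in the first data set, and to grid point $i-1$ in the second.

The mean squared distance between the grid and its matched base points tends to zero in probability, since both empirical laws converge to the uniform law. Invert the public transform, and let $Y_i$ be the second coordinate of the perturbed base point of record $i$. Since $\tau=o(\sqrt n)$, the statistic
$$n^{-1}\sum_{i\ge2}(h_i-h_{i-1})Y_i$$
concentrates under each data set. The two centers differ by $n^{-1}\sum_{i\ge2}(h_i-h_{i-1})^2$.

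Sorted points $2l-1$ and $2l$ have Halton indices $j$ and $j+n/2$, where $j$ runs over $0,\dots,n/2-1$. For a third of these pairs, up to rounding, the two residues modulo 3 are 0 and 2. For such pairs, $|h_{2l}-h_{2l-1}|\ge1/3$. The centers therefore differ by at least $1/54-o(1)$. ∎

**Proof of Corollary 1:** Put
$$\mathcal D(z,v)=\varphi(v)-\varphi(\mathrm{rk}(z))-z^\top(v-\mathrm{rk}(z)).$$
It lies between $\lambda_1/2$ and $\lambda_2/2$ times $|v-\mathrm{rk}(z)|^2$. It also differs from $|z-v|^2/2$ by a function of $z$ plus a function of $v$. So maximizing utility over couplings or matchings is the same as minimizing $\mathcal D$.

*Part (a).* Let $m=\lfloor B^{1/(d+2)}\rfloor$, and divide the cube into $m^d$ equal cells. With probability $1-m^{-2}$, draw $v$ uniformly from the cell containing $\mathrm{rk}(z)$. Otherwise draw it uniformly from the cube. The density is admissible with floor $m^{-2}$, and its rank error is at most $2d/m^2$. Now apply Theorem 1(a).

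*Part (b).* For $d\ge3$, the optimal matching of two independent uniform samples of size $s$ has expected total squared distance at most $Cs^{1-2/d}$ [19]. The selected records of each block thus contribute at most $Cb^{1-2/d}$. Hence
$$\mathrm{Err}\le C(b^{-2/d}+1-q)\le C'B^{-2/(d+2)}.$$
Privacy follows from Lemma 1.

*Part (c).* Let $k$ be admissible with floor $a$, and put $r=B^{-1/(d+2)}/4$. Fix $v$, and recall that $\mathrm{rk}(Z)$ is uniform.

If $a(v)\ge r^2$, the floor alone contributes at least $r^2/12$ to the rank error of this column. Otherwise, the column puts mass at most $Br^2(2r)^d\le1/2$ within distance $r$ of $v$, so its error is at least $r^2/2$. Now apply Theorem 1(b) to the utility $1-|v-\mathrm{rk}(z)|^2/d$. ∎
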